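\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}

\def\isp{\text{ISP}}
\def\cp{\text{CP}}

\begin{document}

\title{A short proof of the equilibrium theorem\\ for regulated off-network pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altman, Hanawal and Sundaresan studied price competition between one Internet service provider and $n$ content providers, with truncated linear demand and regulated side payments. Their main theorem concerns side payments fixed in advance, when the own-price effect on demand exceeds the sum of the cross-price effects. It determines when a pure equilibrium with all demands positive exists, and shows that its outcome is unique and independent of the side payments. We give a short proof. In terms of revenues per unit demand the equilibrium conditions decouple, and a difference of squares excludes every deviation, including those that drive some demands to zero. For side payments fixed after the prices, and positive cross-price effects, we also find all pure equilibria for every $n$. This recovers the same authors' theorem for $n=2$, with one constant corrected.
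\end{abstract}

\noindent{\small Key Words and Phrases: network neutrality, side payments, linear demand, Nash equilibrium}

\section{Introduction}

In a nonneutral network, a last-mile Internet service provider (ISP) may charge content providers (CPs) for reaching its subscribers. This is known as off-network pricing. Altman, Hanawal and Sundaresan \cite{AHS} asked what happens if a regulator sets the charge, either before the providers choose their own prices (\emph{ex ante}) or afterwards (\emph{ex post}). Their central finding is that, under ex ante regulation, the size of the charge has no effect on users or on revenues at the equilibrium where every CP has positive demand. The result behind this finding, for any number of CPs, is \cite[Theorem 3]{AHS}, which we call the main theorem.

\subsection{Related works on pricing with linear demand}

The only earlier proof of the main theorem that we know is the one by its authors \cite[Appendix D]{AHS}; see \cite{AHS10} for a preliminary version of that paper. It collects the first order conditions into a $2n\times 2n$ block system, evaluates the determinant, inverts the system using commuting blocks, and substitutes back to find revenues and demands. Concavity then shows that the solution is an equilibrium. This last step covers the deviations that keep all demands positive. The utilities are not concave on the whole price space.

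With one CP, the game is Cournot's model of complementary monopolies \cite{Cournot}. With two, it has the form of the Nash game between two manufacturers and a common retailer studied by Choi \cite{Choi}. Margins are the customary variables in that literature, and the cancellation of a per unit transfer is familiar from tax incidence. Chen, Jiang and Jasin \cite{CJJ} recently treated untruncated linear demand with one price setter per product, again by first order conditions and concavity.

We use the known device of replacing the price of an unsold good by the price at which its demand just vanishes. It goes back to Shubik and Levitan \cite{SL}, and was developed by Soon, Zhao and Zhang \cite{SZZ}, Farahat and Perakis \cite{FP}, and Federgruen and Hu \cite{FH}, who analyze price competition under demands extended in this way. We borrow the idea from these works, but our proofs use no result from them or from \cite{AHS}.

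\subsection{Our Objective and Contributions}

Our objective is a simpler proof of the main theorem, given in Section \ref{sec:ante}. Let $x$ and $y$ be the revenues per unit demand of the ISP and of the CPs, $d$ the demand vector, and $A$ the price sensitivity matrix, with diagonal entries $\alpha$. If $d$ is kept as an unknown, the first order conditions read
\[
  Ax=d=\alpha y,
\]
and one substitution solves them. No block matrix or determinant is needed. The same equations bound the utility of a deviating player by a difference of squares, so all deviations are handled together, whichever demands they send to zero.

Section \ref{sec:post} treats ex post regulation. It is not needed for the main theorem. The result in \cite[Theorem 4]{AHS} assumes two CPs and a concavity condition, and its proof visits four regions of the price plane. We obtain an exact existence criterion for every $n$, without the concavity condition, and correct a constant in the original statement. Section \ref{sec:single} deduces the single-CP theorems of \cite{AHS}. The standing assumptions for all these results are in (\ref{eq:assume}) below.

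\section{The Case of Multiple Content Providers}

We use the model of \cite{AHS}, with one ISP and $n\geq1$ CPs. All prices are per unit demand.

\begin{center}
\begin{tabular}{c|p{4.5in}}
\hline\hline
Parameter & Description\\ \hline\hline
$p^s_i,\ p^c_i$ & Prices, of either sign, that the ISP and CP $i$ charge users for content $i$.\\
$p$ & Vector of net prices, $p=p^s+p^c$.\\
$p^a_i$ & Advertising income of CP $i$.\\
$p^d_i$ & Side payment, of either sign, from CP $i$ to the ISP.\\
$d_i$ & Demand for content $i$, a function of $p$.\\
$D_0,\ \alpha,\ \beta$ & Demand at zero prices, own-price effect, and cross-price effect.\\
$U_{\isp}$ & The ISP's utility, $\sum_i (p^s_i+p^d_i)\,d_i$.\\
$U_{\cp,i}$ & The utility of CP $i$, $(p^c_i+p^a_i-p^d_i)\,d_i$.\\
$\gamma_i$ & Weight that the regulator gives the ISP against CP $i$.\\
\hline\hline
\end{tabular}
\end{center}

Throughout, as in \cite{AHS},
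\begin{equation}\label{eq:assume}
  \beta>0,\qquad \alpha>(n-1)\beta,\qquad D_0>0,\qquad p^a\geq0,\qquad 0<\gamma_i<1 .
\end{equation}
Vector inequalities are componentwise. Let $E$ be the all-one vector and put $A=(\alpha+\beta)I-\beta EE^{\top}$. This symmetric matrix acts as $\alpha-(n-1)\beta$ on $E$ and as $\alpha+\beta$ on $E^\perp$, so it is positive definite.

\subsection{Demand function}

Demand is linear, except that a price has no further effect once it passes a cutoff at which its content is no longer bought. The cutoff $t$ is the zero of
\[
  \Phi_p(z)=(\alpha+\beta)z-\beta\sum_j\min\{p_j,z\}-D_0 .
\]
This zero exists and is unique, since $\Phi_p$ is continuous and piecewise linear with slopes at least $\alpha-(n-1)\beta$. The \emph{effective prices} are $\hat p_i=\min\{p_i,t\}$, and the demand is
\begin{equation}\label{eq:demand}
  d=D_0E-A\hat p=(\alpha+\beta)(tE-\hat p).
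\end{equation}
This is the general demand function of \cite{AHS} in different notation; see Appendix \ref{app:demand}. It has two immediate properties.
\begin{itemize}
\item[(D1)] We have $d\geq0$ and $\hat p\leq p$, with $\hat p_i=p_i$ whenever $d_i>0$.
\item[(D2)] If $D_0E-Ap\geq0$, then $\hat p=p$. Indeed, $(D_0+\beta\sum_jp_j)/(\alpha+\beta)$ is then at least every $p_i$, and so it is the zero of $\Phi_p$.
\end{itemize}

\subsection{Timing of actions}

In both games the ISP chooses $p^s\in\mathbb R^n$ and each CP $i$ chooses $p^c_i\in\mathbb R$, all at the same time. By an equilibrium we mean a pure strategy Nash equilibrium of this price game. The regulator chooses $p^d_i$ to maximize the product of the ISP's and CP $i$'s revenues from content $i$, raised to the powers $\gamma_i$ and $1-\gamma_i$.

Under ex ante regulation the regulator moves first and anticipates the equilibrium revenues. Under ex post regulation it moves last, and divides $p_i+p^a_i$ between the ISP and CP $i$ in the ratio $\gamma_i:(1-\gamma_i)$. As in \cite{AHS}, this division applies to losses as well as gains.

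\subsection{Ex ante regulation}\label{sec:ante}

The following is the main theorem of \cite{AHS}, with its constants written out.

\begin{thm}\label{thm:ante}
Assume (\ref{eq:assume}), and put
\[
  y^*=(A+2\alpha I)^{-1}(D_0E+Ap^a),\qquad g=\alpha A^{-1}y^*,\qquad h=y^*-p^a .
\]
For every $p^d$, the ex ante game has an equilibrium with all demands strictly positive if and only if $y^*>0$. In that case the following hold.
\begin{itemize}
\item There is exactly one such equilibrium, namely $p^s=g-p^d$ and $p^c=h+p^d$. Thus the CPs pass the side payments on to the users, and the ISP refunds them.
\item The net prices are $g+h$, the demand vector is $\alpha y^*$, and the revenues per unit demand are $g$ for the ISP and $y^*$ for the CPs.
\item These quantities, and hence all total revenues, are independent of $p^d$. Every $p^d$ is therefore optimal for a regulator who anticipates this equilibrium.
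\end{itemize}
\end{thm}

\begin{proof}
Take $x=p^s+p^d$ and $y=p^c+p^a-p^d$ as the actions. Then $p=x+y-p^a$, $U_{\isp}=x^\top d$ and $U_{\cp,i}=y_id_i$, so $p^d$ no longer appears. We claim that a profile with $d>0$ is an equilibrium if and only if
\begin{equation}\label{eq:foc}
  Ax=d=\alpha y .
\end{equation}
Near such a profile $d=D_0E-Ap$, by (D1) and (D2). Hence (\ref{eq:foc}) is the set of first order conditions, and is necessary.

Conversely, assume (\ref{eq:foc}). Let one player deviate, producing net prices $p'$ and demand $d'$, and let $u=\hat p'-p$ be the change in effective prices. Then $d'=d-Au$. By (D1), $u\leq p'-p$, with equality in each coordinate where $d'$ is nonzero. The deviator's utility can therefore be computed with $u$ in place of $p'-p$. If the deviator is the ISP, it earns
\[
  (x+u)^\top d'=(x+u)^\top A(x-u)=x^\top Ax-u^\top Au\leq x^\top d .
\]
If it is CP $i$, then $u_j\leq0$ for $j\neq i$, so $0\leq d'_i\leq\alpha(y_i-u_i)$. Its utility $(y_i+u_i)d'_i$ is then either nonpositive or at most
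\[
  \alpha(y_i+u_i)(y_i-u_i)\leq\alpha y_i^2=y_id_i .
\]
This proves the claim.

It remains to solve (\ref{eq:foc}). At an equilibrium with $d>0$,
\[
  D_0E+Ap^a=d+Ax+Ay=(2\alpha I+A)y .
\]
So $y=y^*$, $x=g$, and $\alpha y^*=d>0$. Conversely, if $y^*>0$, the profile $(x,y)=(g,y^*)$ has $D_0E-Ap=\alpha y^*>0$. By (D2) this is its demand, and (\ref{eq:foc}) holds. Returning to $p^s$ and $p^c$ gives the listed assertions.
\end{proof}

\noindent\emph{Remark}: Necessity used only small deviations, and sufficiency allowed all of them. The theorem therefore also holds if the players are jointly constrained to keep every demand positive, as in \cite[Appendix D]{AHS}.

\subsection{Ex post regulation}\label{sec:post}

Write $R_i=(p_i+p^a_i)d_i$ for the total revenue from content $i$. The utilities are now $U_{\isp}=\sum_i\gamma_iR_i$ and $U_{\cp,i}=(1-\gamma_i)R_i$. It is convenient to express them through demands. Put
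\[
  T=\frac{D_0}{\alpha-(n-1)\beta},\qquad v=TE+p^a,\qquad
  \kappa=\frac{\beta}{(\alpha+\beta)(\alpha-(n-1)\beta)},\qquad \mu=\kappa+\frac1{\alpha+\beta}.
\]
Multiplication by $A$ shows that $A^{-1}=I/(\alpha+\beta)+\kappa EE^\top$. Its diagonal entries are $\mu$ and its other entries are $\kappa>0$. From (\ref{eq:demand}) and (D1) we get
\begin{equation}\label{eq:inverse}
  \hat p=TE-A^{-1}d,\qquad t=T-\kappa\sum_jd_j,\qquad R_i=d_i\,(v-A^{-1}d)_i .
\end{equation}
By (D2), the ISP alone can produce any demand vector $e\geq0$, by moving the net prices to $TE-A^{-1}e$. It then earns $W(e)=\sum_i\gamma_ie_i(v-A^{-1}e)_i$. The most it can earn without CP 1 is thus
\[
  M=\sup\{W(e): e\geq0,\ e_1=0\}\geq0 .
\]

\begin{thm}\label{thm:post}
Assume (\ref{eq:assume}), number the CPs so that $p^a_1=\max_ip^a_i$, and put $\delta=v_1/(2\mu)$.

(a) The ex post game has an equilibrium if and only if
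\begin{equation}\label{eq:post}
  v_j\leq\kappa\delta\quad\text{for all } j\geq2,\qquad\text{and}\qquad M\leq\gamma_1\mu\delta^2 .
\end{equation}
The equilibria are then exactly the profiles with $d=(\delta,0,\dots,0)$. These are the profiles with $p_1=(T-p^a_1)/2$ and $p_j\geq T-\kappa\delta$ for $j\geq2$, the split of $p$ into $p^s$ and $p^c$ being arbitrary.

(b) Let $n=2$, and suppose that the matrix $H$ with $H_{ii}=\gamma_i$ and $H_{12}=H_{21}=-\beta(\gamma_1+\gamma_2)/(2\alpha)$ is positive definite. Then (\ref{eq:post}) is equivalent to
\begin{equation}\label{eq:threshold}
  p^a_1\geq\frac{2\alpha}{\beta}\,p^a_2+\Big(\frac{2\alpha}{\beta}-1\Big)\frac{D_0}{\alpha-\beta}.
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:post}.

\medskip
\noindent\emph{Remarks}: 1) For $n=2$, let $D_0'=D_0(\alpha+\beta)/\alpha$ and $\alpha'=(\alpha^2-\beta^2)/\alpha$. Then $\mu=1/\alpha'$ and $T=D_0'/\alpha'$. Hence $p_1=(D_0'-\alpha'p^a_1)/(2\alpha')$ and $d_1=(D_0'+\alpha'p^a_1)/2$, which is the equilibrium described in \cite[Theorem 4]{AHS}.

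2) The threshold printed in that theorem has $D_0$ where (\ref{eq:threshold}) has $D_0/(\alpha-\beta)$. This is a slip in a final rearrangement: the inequality $(D_0+\beta p_1)/\alpha+p^a_2\leq0$ derived in \cite[Appendix E]{AHS} is equivalent to (\ref{eq:threshold}). For $\alpha=4$, $\beta=D_0=2$, $p^a=(4,0)$ and $\gamma_1=\gamma_2$, an equilibrium exists although the printed condition fails.

3) The second condition in (\ref{eq:post}) cannot be dropped in general. It fails in the same example if $\gamma_1=1/100$ and $\gamma_2=1/2$.

\section{The Case of a Single CP}\label{sec:single}

For $n=1$ we have $A=\alpha$, $\mu=1/\alpha$ and $v=D_0/\alpha+p^a>0$. The demand (\ref{eq:demand}) is $\max\{D_0-\alpha p,0\}$, whatever the value of $\beta$.

Under ex ante regulation, Theorem \ref{thm:ante} gives a unique equilibrium with positive demand for each $p^d$. It has $x=y=v/3$ and $d=\alpha v/3$, and each player earns $\alpha v^2/9$. Since $d=\alpha\max\{v-x-y,0\}$, the ISP has an action with positive utility exactly when $y<v$, and the CP exactly when $x<v$. The equilibria with zero demand are therefore the profiles with $x\geq v$ and $y\geq v$. This is \cite[Theorem 1]{AHS}.

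Under ex post regulation $M=0$, so (\ref{eq:post}) holds. The equilibria are the profiles with $p=(D_0-\alpha p^a)/(2\alpha)$, and their demand is $\alpha v/2$. This is \cite[Theorem 2]{AHS}.

\section{Discussion}

The ex ante proof is short because the first order conditions determine each player's revenue per unit demand from the demand alone. A change $u$ in effective prices then enters the two factors of a utility with opposite signs. Truncation causes no difficulty: it leaves the ISP's identity exact, and it can only lower the effective prices of a CP's rivals. Under ex post regulation with $\beta>0$, the ISP and a CP control the same price, but the ISP also gains when that price sends users to other contents. This is why only one CP can have positive demand at an equilibrium. We have not considered ex ante equilibria in which some but not all demands vanish, or the exclusive contracts and price dynamics of \cite{AHS}.

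\appendix

\section{Agreement with the General Demand Function}\label{app:demand}

In \cite{AHS} the prices are sorted, $p_1\leq\dots\leq p_n$, and compared with the thresholds
\[
  T(k)=\frac{D_0+\beta\sum_{j<k}p_j}{\alpha-(n-k)\beta}.
\]
Let $k^*$ be the length of the initial run of indices with $p_k<T(k)$. The demands after the first $k^*$ are set to zero. The first $k^*$ are given by the linear formula, with every later price replaced by $T(k^*+1)$.

Now $\Phi_p(p_k)=(\alpha-(n-k)\beta)(p_k-T(k))$. So $p_k<T(k)$ exactly when $p_k<t$, and $k^*$ counts the prices below $t$. If $k^*<n$, the equation $\Phi_p(t)=0$ reads $t=T(k^*+1)$. The definition therefore agrees with (\ref{eq:demand}).

\section{Proof of Theorem \ref{thm:post}}\label{app:post}

Call CP $i$ \emph{active} if $d_i>0$, that is, if $p_i<t$, and \emph{idle} otherwise. Moving idle prices within $[t,\infty)$ preserves $\Phi_p(t)=0$, and so changes neither $t$ nor $d$. With (\ref{eq:inverse}) and (D2), this shows that the two descriptions of the profiles in (a) agree.

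\medskip
1. \emph{At an equilibrium, CP $i$ is active if and only if $t+p^a_i>0$, and then $R_i>0$.} Suppose that $t+p^a_i>0$, and let CP $i$ move its net price to some $q\in(-p^a_i,t)$. The new prices $p'$ satisfy $\Phi_{p'}(q)\leq\Phi_p(q)<0$, so $q$ lies below the new cutoff and CP $i$ earns a positive amount. Hence $R_i>0$ at the equilibrium. If $t+p^a_i\leq0$, an active CP $i$ would make a loss, which it could avoid by moving to $p_i=-p^a_i$.

Some CP is active, for otherwise $t=T>0$ and all would be. As $p^a_1$ is largest, CP 1 is active.

\medskip
2. \emph{No other CP is active.} Let $k$ CPs be active, and put $\sigma=\beta/(\alpha-(n-k-1)\beta)>0$. Add a small $s$ to $p_1$ and hold the other active prices fixed. Substitution in $\Phi$ shows that the cutoff becomes $t+\sigma s$, provided that no idle price is below this value. The proviso holds when CP 1 moves alone with $s<0$. The ISP can ensure it for both signs of $s$, by also raising the idle prices.

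Along this path each $R_j$ is a polynomial in $s$, and for an active $j\neq1$ its derivative at $0$ is $\dot R_j=(\alpha+\beta)\sigma(p_j+p^a_j)$. This is positive by Step 1. But optimality for CP 1 gives $\dot R_1\geq0$, and optimality for the ISP gives $\sum_{j\text{ active}}\gamma_j\dot R_j=0$. So there is no such $j$.

\medskip
3. \emph{Necessity.} By Step 2 the ISP earns $\gamma_1d_1(v_1-\mu d_1)$. Since it can produce any demand vector, we must have $d_1=\delta$ and $M\leq\gamma_1\mu\delta^2$. For $j\geq2$, Step 1 and (\ref{eq:inverse}) give $v_j-\kappa\delta=t+p^a_j\leq0$.

\medskip
4. \emph{Sufficiency.} Assume (\ref{eq:post}) and $d=(\delta,0,\dots,0)$, so that $R_1=\mu\delta^2$. A CP $j\geq2$ stays idle at every net price $q\geq t$, and has $q+p^a_j<v_j-\kappa\delta\leq0$ at every $q<t$. It cannot gain.

For any other deviation, write the new demand of CP 1 as $d'_1=(1-\lambda)\delta$, where $\lambda\leq1$. By (\ref{eq:inverse}), the new revenue from content 1 satisfies
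\[
  R'_1\leq d'_1(v_1-\mu d'_1)=(1-\lambda^2)\mu\delta^2,
\]
so CP 1 cannot gain. For the ISP, put $e=(0,d'_2,\dots,d'_n)$. For $j\geq2$ we have $v_j-\kappa d'_1\leq\lambda v_j$, because $\kappa\delta\geq v_j$. Therefore
\[
  \sum_{j\geq2}\gamma_jR'_j\leq\sum_{j\geq2}\gamma_je_j(\lambda v-A^{-1}e)_j\leq\lambda^2M .
\]
Indeed, the middle sum is nonpositive if $\lambda\leq0$, and equals $\lambda^2W(e/\lambda)$ if $\lambda>0$. The ISP thus earns at most $(1-\lambda^2)\gamma_1\mu\delta^2+\lambda^2M\leq\gamma_1\mu\delta^2$. This proves (a).

\medskip
5. \emph{Two CPs.} Let $\tau=\beta/\alpha$. For $n=2$ we have $\kappa/\mu=\tau$ and $M=\gamma_2v_2^2/(4\mu)$, so (\ref{eq:post}) reads
\[
  2v_2\leq\tau v_1\qquad\text{and}\qquad\gamma_2v_2^2\leq\gamma_1v_1^2 .
\]
The first inequality is (\ref{eq:threshold}). If $H$ is positive definite, then $\tau^2\gamma_2^2<\tau^2(\gamma_1+\gamma_2)^2<4\gamma_1\gamma_2$. Hence $\tau^2\gamma_2<4\gamma_1$, and the first inequality implies the second. This proves (b). \qed

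\end{document}
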